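# Rank collapse in the Gibbs sampler for compressive Bayesian non-negative matrix factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive Bayesian non-negative matrix factorization selects the rank by starting with $K$ factors and letting a hyperprior shrink the unneeded ones. Existing theory conditions on latent counts, and experiments suggest that any large enough $K$ will do. We prove that no such guarantee holds for the algorithm. Consider any cohort of $N\to\infty$ samples with bounded counts and a limiting distribution in which every mutation type occurs. When $K$ exceeds an explicit multiple of the largest sample total, the Gibbs sampler started from the prior reports no factors at all for $e^{cN}$ sweeps, with limiting probability exponentially close to one in $K$. For a fixed number of mutation types and fixed relative frequencies, this linear order is optimal. For cohorts with one signature and $T$ mutations per sample, we locate the transition: the worst-case time to activate a factor changes from $e^{o(N)}$ to exponential at $aK\sim(1+\sqrt2)T$, where $a$ is the prior shape, $T$ is large and the hyperprior mean is small. At the recommended settings, such cohorts have an exponentially long trap if $2\le T\le8$ and have none if $T\ge9$.

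## 1 Introduction

Non-negative matrix factorization (NMF) writes a matrix of mutation counts as a combination of a few mutational signatures, whose number is unknown. Automatic relevance determination (Tan and Févotte, 2013) fits too many signatures and attaches a weight to each, so that the superfluous ones can be shrunk away.

Zito and Miller (2024) give a fully Bayesian version of this idea. Their *compressive hyperprior* has a small mean $\varepsilon$ and a strength proportional to the number of samples $N$. Given the latent assignment of mutations to signatures, they prove that a signature's weight is of order $\varepsilon$ when it receives fewer than $a$ mutations per sample, where $a$ is a shape parameter. They observe in simulations that the upper bound $K$ has little effect once it reaches the true rank, and they draw an analogy with overfitted mixtures (Rousseau and Mengersen, 2011). The hyperprior has since been used for Poisson process factorization (Zito, Parmigiani and Miller, 2025).

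We ask how far these conditional results can be extended to the output of the algorithm. The obstacle is that the threshold $a$ acts on each signature separately. If the mutations are spread over many signatures, all of them can lie below it. The assignment step sees only ratios of exposures, so shrinking every signature does nothing to gather the mutations together. We call this state *rank collapse*, and we study when it is stable.

We obtain three results, all for bounded counts and $N\to\infty$.

1. For any cohort in which every mutation type has positive limiting frequency, a sufficiently large $K$ causes collapse from the prior, the initialization used in the original applications. The collapse lasts exponentially long. The required $K$ is linear in the mutation burden, with a large constant that depends on the frequencies.
2. No such cohort has an exponentially long collapse when its mean burden exceeds $K(4a/5+9\varepsilon)$.
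3. For one signature and equal sample totals, we give nearly matching conditions for the presence and absence of the trap. They identify the constant $1+\sqrt2$, and at the default settings they decide every total $T\ge2$.

These results do not contradict the theorems of Zito and Miller. Their simulations have hundreds of mutations per sample, far from the regime studied here. Low counts do arise in targeted sequencing panels (Sason et al., 2021). We know of no earlier convergence bounds for this sampler.

Section 2 recalls the model and the sampler, and Section 3 states the results. Section 4 applies them to the default settings, and Section 5 discusses their limits. Related work and all proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Model and prior

Let $X_{mn}$ count the mutations in channel $m=1,\dots,M$ of sample $n=1,\dots,N$. We take $M,K\ge2$. The model of Zito and Miller (2024) is
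$$X_{mn}=\sum_{k=1}^K Y_{mnk},\qquad Y_{mnk}\sim\mathrm{Poisson}(r_{mk}\theta_{kn}),$$
$$r_k\sim\mathrm{Dir}(\alpha,\dots,\alpha),\qquad \theta_{kn}\mid\mu_k\sim\mathrm{Ga}(a,a/\mu_k),\qquad \mu_k\sim\mathrm{InvGa}(aN+1,\varepsilon aN).$$
The columns $r_k$ of $R$ are the signatures, $\Theta=(\theta_{kn})$ holds the exposures, and the $\mu_k$ are the relevance weights. We write
$$Y_{nk}=\sum_m Y_{mnk},\qquad \bar Y_{mk}=\frac1N\sum_n Y_{mnk},\qquad \bar Y_k=\sum_m\bar Y_{mk},\qquad \bar\theta_k=\frac1N\sum_n\theta_{kn},\qquad p_k=\frac{\mu_k}{a+\mu_k}.$$

### 2.2 Posterior inference

Let $\Pi$ be the posterior. One sweep of the Gibbs sampler makes four updates in order.

1. Draw $(Y_{mnk})_k$ from the multinomial with total $X_{mn}$ and probabilities proportional to $r_{mk}\theta_{kn}$.
2. Draw $r_k\sim\mathrm{Dir}(\alpha+N\bar Y_{1k},\dots,\alpha+N\bar Y_{Mk})$.
3. Set $\theta_{kn}=p_kG_{kn}$, where $G_{kn}\sim\mathrm{Ga}(a+Y_{nk},1)$.
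4. Draw $\mu_k\sim\mathrm{InvGa}\{2aN+1,\ aN(\varepsilon+\bar\theta_k)\}$.

A signature is reported when the average of its retained draws of $\mu_k$ exceeds $5\varepsilon$. Let
$$\tau_N=\min\{t\ge0:\ \max_k\mu_k^{(t)}>5\varepsilon\}.$$
Every run shorter than $\tau_N$ sweeps reports rank zero, whatever burn-in is used.

**Definition 1.** The sampler is *trap-free* if, for every $\zeta>0$, we have $\mathbb P(\tau_N>e^{\zeta N})\to0$ uniformly over starting values with positive entries.

### 2.3 Data

The columns $X_1,X_2,\dots$ form a fixed sequence, and probabilities refer to the sampler. The settings $M,K,a,\alpha,\varepsilon$ stay fixed as $N\to\infty$. We write $|X_n|=\sum_mX_{mn}$ and assume the following throughout.

**Assumption 1.** The totals satisfy $|X_n|\le B$. The empirical distribution of the columns converges to a law $P_0$, whose channel means $x_1,\dots,x_M$ are positive.

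This holds almost surely for independent draws from any such $P_0$. The Poisson model need not be correct. We define the mean burden $T$, the mean spectrum $s$, and the smallest relative channel mean $\delta$ by
$$T=\sum_m x_m,\qquad s_m=x_m/T,\qquad \delta=\min_m x_m/B.$$

## 3 Theory

### 3.1 Collapse for general cohorts

The first result places no condition on the number of true signatures or on their separation.

**Theorem 1.** *Let $\varepsilon,\alpha>0$ be arbitrary and suppose that $aK\ge25000\,MB/\delta^3$. There is $c>0$ such that the sampler started from the prior satisfies*
$$\liminf_{N\to\infty}\ \mathbb P\big(\mu_k^{(t)}\le2\varepsilon\text{ for all }k\text{ and all }t\le e^{cN}\big)\ \ge\ 1-Me^{-K/(8M)}.$$

The numerical constant is far too large to guide practice. The order in the burden is correct, as the next result shows.

**Theorem 2.** *If $K(4a/5+9\varepsilon)<T$, the sampler is trap-free.*

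Since $M\delta B\le T\le B$, the critical $K$ has order $T$ when $M,\delta,a$ and $\varepsilon$ are fixed. In particular, for every cohort satisfying Assumption 1, a rank guarantee for runs of polynomial length requires an upper limit on $K$.

For small $\varepsilon$, the posterior itself rejects the collapsed state.

**Proposition 1.** *Fix $K$ and suppose that $T>a$. For every sufficiently small $\varepsilon$, there is $c>0$ such that $\Pi(\max_k\mu_k\le5\varepsilon)\le e^{-cN}$ for all large $N$.*

In that case, Theorem 1 is an exponential lower bound on burn-in. The event involved is invariant under relabeling, so the bound is unrelated to label switching.

### 3.2 The critical constant

We say that $P_0$ has *one signature* if $X$ given $|X|$ is $\mathrm{Multinomial}(|X|,s)$, and $|X|\ge2$ with positive probability. This is the rank-one Poisson model conditional on the totals. Define
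$$H=E_0\{(aK+|X|)(aK+|X|+1)\}.$$

**Theorem 3.** *Suppose that $P_0$ has one signature.*

*(1) Assume that*
$$H\le2aK(aK+1).\tag{1}$$
*There are $c>0$ and an open neighborhood $\mathcal N$ of the prior mean of $R$, neither depending on $\alpha$, with the following property. If $R^{(0)}\in\mathcal N$ is fixed and $(\mu^{(0)},\Theta^{(0)})$ is drawn from the prior, then $\mathbb P(\tau_N>e^{cN})\to1$.*

*(2) Assume that all totals equal $T$, that $K\ge3$ and $\varepsilon\le a/16$, and that*
$$H>(1+5\varepsilon/a)^2\{2aK(aK+1)+2a^2\}.\tag{2}$$
*Then the sampler is trap-free.*

If $R^{(0)}$ is also drawn from the prior, the limiting probability of collapse in part (1) is at least the prior mass of $\mathcal N$. This mass is positive, and it tends to one as $\alpha\to\infty$.

With equal totals and fixed $a$, both conditions approach the boundary $(aK+T)^2=2(aK)^2$ as $T\to\infty$ and $\varepsilon\to0$. The transition therefore occurs at
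$$aK\sim(1+\sqrt2)\,T.$$
An even split puts every signature below the threshold of Zito and Miller as soon as $T/K<a$. For these cohorts, the resulting collapse is stable only below about $0.41a$.

An informal calculation, not used in the proofs, explains the constant. Let the signatures be identical and $\varepsilon$ be small. Put $h_k=\bar\theta_k/\varepsilon$, with average $\bar h$, and $\rho=T/(aK)$. A sweep acts approximately as
$$h_k\mapsto\tfrac12(1+h_k)(1+\rho h_k/\bar h).$$
At the symmetric fixed point, differences between signatures are multiplied by $(1+\rho)/2+\rho/(1+\rho)$. This factor is below one exactly when $\rho<\sqrt2-1$.

## 4 Application: the default settings

Zito and Miller recommend $K=20$, $a=1$, $\varepsilon=0.001$ and $\alpha=0.5$. For these values, no integer total falls between conditions (1) and (2).

**Corollary 1.** *Use the default settings on a cohort with one signature and exactly $T\ge2$ mutations per sample. If $T\le8$, the conclusion of Theorem 3(1) holds. If $T\ge9$, the sampler is trap-free. If $4\le T\le8$, the posterior probability that $\max_k\mu_k\le5\varepsilon$ is exponentially small in $N$.*

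For example, take eight mutations per sample, and start with $R$ at its prior mean and the other parameters drawn from the prior. With probability tending to one, the sampler reports no signature for exponentially many sweeps, although the posterior almost certainly has one. The threshold does not depend on $M$ or on the signature. Raising $K$ to 50 extends the trap to $T\le20$, and the sampler is then trap-free for $T\ge22$.

## 5 Discussion

For sparse counts, the upper bound $K$ has to be chosen with the mutation burden in mind. Theorem 2 gives a condition that can be checked before running the sampler: at the default $a$ and $\varepsilon$, taking $K\le1.2\,T$ rules out an exponentially long collapse. This only guarantees that some weight crosses $5\varepsilon$ within $e^{o(N)}$ sweeps. It does not guarantee that the reported rank is correct.

Several questions remain. Our results are asymptotic in $N$, and we have not computed the exponent $c$. The constant $1+\sqrt2$ is shown to be sharp only for one signature and equal totals. Near that threshold, we prove that a full draw from the prior is captured with positive probability, but we do not quantify this probability at $\alpha=0.5$. Finally, we have not treated the version of the model with informative signature priors.

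# Supplementary Material

## S1 Differences with previous work

Jonasson (2017) proves polynomial mixing for a two-document topic model. Ascolani and Zanella (2024) prove dimension-free mixing for regular hierarchical models with a fixed prior. Johndrow et al. (2019) and Ascolani, Manildo and Zanella (2025) study polynomial slowdowns of samplers with latent variables. These works do not treat a hyperprior whose strength grows with $N$.

A symmetric metastable state that loses stability at a critical parameter is familiar from the mean-field Potts model (Gore and Jerrum, 1999; Cuff et al., 2012). Theorem 3(1) uses a bottleneck argument of that kind. Theorem 1 needs a different argument, because a draw from the prior can be far from every mode. We show that the signatures follow a perturbed version of the matrix scaling of Sinkhorn (1964), and we construct a set that every such perturbation maps strictly into itself. The comparison with an ideal sampler in Lemma S2 is in the spirit of Ascolani, Roberts and Zanella (2024).

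## S2 Proofs

The constants $c,C>0$ do not depend on $N$ and may change between lines. Note that $s_m\ge\delta$ and $\delta\le1/2$.

### S2.1 Collapse from the prior

For a signature matrix $R$, let $A_m=\sum_kr_{mk}$. For a set $S$ of channels, let $A(S)$ and $s(S)$ denote sums over $S$. Fix $\kappa\in(K/(5M),K/(4M))$ such that
$$f(S)=\kappa\{s(S)+s(S)^2\}$$
is not an integer for any nonempty $S$. Call $R$ *balanced* if $A(S)\ge f(S)$ for all $S$. This implies $A_m\ge\kappa s_m$.

**Lemma S1.** *Let $\omega=\delta^2/125$. There is $\gamma>0$ such that the following holds. If $R$ is balanced, $|\omega_{mk}|\le\omega/2$, and $R'$ has normalized columns $r'_{mk}\propto r_{mk}e^{\omega_{mk}}s_m/A_m$, then $A'(S)\ge f(S)+\gamma$ for all nonempty $S$.*

*Proof.* By compactness, it suffices to prove $A'(S)>f(S)$. Fix $S$, and put $\sigma=s(S)$ and $\ell=\kappa(1+2\sigma)\le3\kappa$. Every set $S'$ satisfies
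$$\ell s(S')-A(S')\le\ell s(S')-f(S')=\kappa\sigma^2-\kappa\{s(S')-\sigma\}^2.\tag{S1}$$
Hence $\Delta=\sum_m(\ell s_m-A_m)_+\le\kappa\sigma^2$. Define $\Delta'$ in the same way from $R'$. Since $A'(S)\ge\ell\sigma-\Delta'$ and $\ell\sigma-\kappa\sigma^2=f(S)$, it is enough to show that $\Delta'<\kappa\sigma^2$.

Put $z_m=\ell s_m/A_m$ and $S_0=\{m:z_m>1\}$. Define
$$\bar z_k=\sum_mr_{mk}z_m,\qquad d_k^\pm=\sum_mr_{mk}\{\pm(z_m-1)\}_+,\qquad d_k'=\sum_m(r_{mk}z_m-r'_{mk})_+.$$
Then
$$\bar z_k-1=d_k^+-d_k^-,\qquad \sum_k\bar z_k=\ell,\qquad \Delta=\sum_kd_k^+,\qquad \Delta'\le\sum_kd'_k.$$
Each $r'_{mk}$ is within a factor $e^{\pm\omega}$ of $r_{mk}z_m/\bar z_k$. Therefore
$$d'_k\le(\bar z_k-e^{-\omega})_+\le d_k^++\omega\bar z_k,\qquad\text{and so}\qquad\Delta'\le\Delta+3\kappa\omega.\tag{S2}$$

*Case 1: $|z_m-1|<8\omega$ for some $m$.* Then $|\ell s_m-A_m|\le9\omega\ell\le27\kappa\omega$. Both $S'=S_0\cup\{m\}$ and $S'=S_0\setminus\{m\}$ satisfy $\ell s(S')-A(S')\ge\Delta-27\kappa\omega$. One of them has $|s(S')-\sigma|\ge\delta/2$. By (S1) and (S2),
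$$\Delta'\le\kappa\sigma^2-\kappa\delta^2/4+30\kappa\omega<\kappa\sigma^2.$$

*Case 2: $|z_m-1|\ge8\omega$ for all $m$.* Now $d_k^++d_k^-\ge8\omega$ for every $k$, and there are three possibilities.

- If $\bar z_k\le e^{-\omega}$, then $d'_k=0$.
- If $\bar z_k\ge e^{\omega}$, then $r'_{mk}\le r_{mk}z_m$ for all $m$, so $d'_k=d_k^+-d_k^-$.
- Otherwise, $d'_k\le e^\omega-e^{-\omega}<3\omega$, while $d_k^+\ge(8\omega-\omega)/2>3\omega$.

Thus $d'_k\le d_k^+$, with strict inequality whenever $d_k^+$ and $d_k^-$ are both positive. This proves the claim if $\Delta<\kappa\sigma^2$.

If $\Delta=\kappa\sigma^2$, then $S_0$ is nonempty, and (S1) forces $A(S_0)=f(S_0)$, which is not an integer. Some signature therefore has mass both inside and outside $S_0$. For this signature $d_k^+,d_k^->0$, so $\Delta'<\Delta$. ∎

**Proof of Theorem 1.** Put $\beta=2B/(a\kappa)$ and $b=\beta/\delta$. The hypothesis gives $b\le\delta^2/2500$, and we have $\beta\le b/2$. Consider the state $(Y,R,\mu)$ just after update 2. Call it *good* if $R$ is balanced and
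$$\max_k\bar Y_k\le a\beta,\qquad \mu\in[\varepsilon/3,2\varepsilon]^K,\qquad\max_k\mu_k-\min_k\mu_k\le4\beta\varepsilon.$$
We show that, from any good state, the next state $(Y',R',\mu')$ is good with probability at least $1-Ce^{-cN}$.

Given the current state, the pairs $(\theta_{\cdot n},Y'_{\cdot n\cdot})$ are independent across $n$. The counts are bounded, and the exposures have uniformly exponential tails. By Chernoff bounds, their averages are within any fixed tolerance of their means, except with probability $Ce^{-cN}$. The same is true of the inverse-gamma draws, and of the Dirichlet draws when $\bar Y'_k$ is bounded below. It therefore suffices to verify the conditions at the mean values, with a fixed margin.

*The weights.* The weight $\mu'_k$ concentrates at
$$\hat\mu_k=\{\varepsilon+p_k(a+\bar Y_k)\}/2.$$
The function $ap_k=a\mu_k/(a+\mu_k)$ is 1-Lipschitz in $\mu_k$ and is at most $\mu_k$. Hence $\varepsilon/2\le\hat\mu_k\le(3/2+\beta)\varepsilon$, and any two of the $\hat\mu_k$ differ by at most $3\beta\varepsilon$.

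*The counts.* Size-biasing $G_{kn}$ gives
$$E(Y'_{mnk})=X_{mn}r_{mk}p_k(a+Y_{nk})E(1/W),\qquad W=\sum_jr_{mj}p_jG_{jn}+r_{mk}p_kG_0,$$
where $G_0$ is an independent standard exponential variable. The variable $W$ is a sum of independent gammas with scales at most $p_{\max}=\max_jp_j$. By concavity of the logarithm, $E(e^{-uW})\le(1+up_{\max})^{-E(W)/p_{\max}}$. Integrating over $u>0$ gives the upper bound in
$$\frac1{E(W)}\le E(1/W)\le\frac1{E(W)-p_{\max}},$$
and the lower bound is Jensen's inequality. In a good state,
$$ap_{\min}A_m\le E(W)\le p_{\max}(aA_m+B+1),\qquad \frac{p_{\max}}{p_{\min}}\le1+6b,\qquad aA_m\ge\frac{2B}b.$$
It follows that
$$e^{-7b}\le\frac1{(1+6b)(1+b)}\le ap_kA_mE(1/W)\le\frac1{1-6b-b/2}\le e^{7b}.$$

Next, $N^{-1}\sum_nX_{mn}Y_{nk}/a\le B\beta\le bx_m$. Thus $N^{-1}\sum_nX_{mn}(1+Y_{nk}/a)$ is within a factor $e^{\pm2b}$ of $x_m$ for large $N$. Combining these bounds,
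$$E(\bar Y'_{mk})=T\,r_{mk}\,e^{\omega_{mk}}s_m/A_m,\qquad|\omega_{mk}|\le9b\le\omega/2.$$
Summing over $m$ gives
$$T\delta/(2K)\le E(\bar Y'_k)\le e^{9b}T/\kappa\le3a\beta/4.$$
So $R'$ concentrates at a matrix of the form in Lemma S1, which is balanced with margin $\gamma$. This proves the one-step claim.

*The start.* Under the prior, $A_m$ is a sum of $K$ independent variables in $[0,1]$, with $E(A_m)=K/M$. By the Chernoff bound, $\min_mA_m\ge K/(2M)>2\kappa$ with probability at least $1-Me^{-K/(8M)}$. On this event $R^{(0)}$ is balanced. Also, $\mu_k^{(0)}\to\varepsilon$ in probability.

The calculation for the counts applies to the first sweep, with $Y=0$ and with $\mu_k^{(0)}/a$ in place of $p_k$. Given a balanced $R^{(0)}$, the first state is therefore good with probability tending to one. A union bound over sweeps completes the proof. ∎

### S2.2 The limiting log posterior

Write $\eta=(R,\mu)$, and call $\eta$ *interior* if $R$ has positive entries. After integrating out the exposures, the $M\times K$ table $v$ of latent counts of one sample has probability
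$$\prod_k\Big\{(a)_{v_k}(1-p_k)^ap_k^{v_k}\prod_m\frac{r_{mk}^{v_{mk}}}{v_{mk}!}\Big\},\qquad v_k=\sum_mv_{mk},\tag{S3}$$
where $(a)_j$ is the ascending factorial. This representation is also used by Filstroff et al. (2018). Let $L_\eta(x)$ be the sum of (S3) over tables with row sums $x$, and define
$$\Phi(\eta)=E_0\log L_\eta(X)-a\sum_k(\log\mu_k+\varepsilon/\mu_k).$$
This function is continuous with values in $[-\infty,\infty)$. A *mode* is a local maximizer of $\Phi$ at which $\Phi$ is finite.

Let $\Phi_N$ be the empirical version of $\Phi$. The posterior density of $\eta$ is
$$\pi(\eta)=Z_N^{-1}e^{N\Phi_N(\eta)}\prod_k\mu_k^{-2}\,\mathrm{Dir}(r_k;\alpha).$$
There are finitely many possible columns, and $L_\eta\le1$. Hence, for compact $\mathcal C$,
$$\limsup_N\frac1N\log\{Z_N\Pi(\mathcal C)\}\le\max_{\mathcal C}\Phi,\qquad\frac1N\log\{Z_N\pi(\eta)\}\to\Phi(\eta),\tag{S4}$$
where the second limit is uniform on compact sets of interior points.

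Where $\Phi(\eta)$ is finite, draw $X\sim P_0$, and then draw a table $V$ from (S3) conditional on row sums $X$. Put $y_{mk}(\eta)=E(V_{mk})$ and $y_k=E(V_k)$. The function $y$ is continuous near such a point. The posterior means $y^N_{mk}(\eta)=E_\Pi(\bar Y_{mk}\mid\eta)$ converge to it uniformly in a neighborhood.

Differentiating in the coordinates $\log p_k$ gives
$$\nabla\Phi=\{y_k-\phi(p_k)\}_k,\qquad\nabla^2\Phi=E\,\mathrm{cov}\{(V_k)_k\mid X\}-\mathrm{diag}\{p_k\phi'(p_k)\}.\tag{S5}$$
Here $\phi$ is the increasing function
$$\phi(p)=a+\frac{2ap}{1-p}-\frac\varepsilon p=a+2\mu-\varepsilon-\frac{a\varepsilon}\mu,\qquad p=\frac{\mu}{a+\mu}.$$
We will use the identities
$$p\{a+\phi(p)\}=\frac{2ap}{1-p}-\varepsilon,\qquad a+\phi(p)+p\phi'(p)=\frac{2a}{(1-p)^2}.\tag{S6}$$

### S2.3 A trap requires a mode

**Lemma S2.** *If $\Phi$ has no mode with $\max_k\mu_k\le5\varepsilon$, the sampler is trap-free.*

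*Proof.* The sampler alternates between the blocks $(R,\Theta)$ and $(Y,\mu)$. Hence $(Y^{(t)},\mu^{(t-1)})$ is a reversible Markov chain with a positive semidefinite kernel (Liu et al., 1994). Its Dirichlet form is $\mathcal E(F)=E_\Pi\,\mathrm{var}(F\mid R,\Theta)$. Let $\mathcal D=\{\mu\in[\varepsilon/3,5\varepsilon]^K\}$ and
$$\lambda_N=\inf\{\mathcal E(F):\ F=F(Y,\mu),\ \|F\|=1,\ F=0\text{ outside }\mathcal D\},$$
with the norm of $L^2(\Pi)$. We claim that, for every $\zeta>0$, $\lambda_N\ge e^{-\zeta N}$ for all large $N$. Suppose instead that $\mathcal E(F)<e^{-\zeta N}$ for admissible functions $F$ along a subsequence.

*Step 1: pass to a function of $\eta$.* Given $\eta$, the samples are independent. Given a sample's table, $(\theta_{kn}/p_k)_k$ has one of finitely many product gamma laws. These laws share a common component of mass $c>0$ that does not depend on $\eta$.

The kernel that redraws one sample's exposures and then its table is therefore positive semidefinite with spectral gap at least $c$. The same holds for the product of these kernels over $n$. Thus $g=E_\Pi(F\mid\eta)$ satisfies
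$$\|F-g\|^2\le c^{-1}E_\Pi\,\mathrm{var}(F\mid\eta,\Theta)\le c^{-1}\mathcal E(F).$$
In particular, $g$ vanishes outside $\mathcal D$, $\|g\|\le1$, and $\|g\|\to1$.

Since $R$ and $\mu$ are independent given $(Y,\Theta)$,
$$E_\Pi\,\mathrm{var}(F\mid Y,\Theta)=E_\Pi\,\mathrm{var}(F\mid Y,\Theta,R)\le\mathcal E(F).$$
Hence $E_\Pi\,\mathrm{var}(g\mid Y,\Theta)\le C\mathcal E(F)$. Writing $J(\eta'\mid\eta)=E_\Pi\{\pi(\eta'\mid Y,\Theta)\mid\eta\}$, we obtain
$$\iint\{g(\eta)-g(\eta')\}^2J(\eta'\mid\eta)\,d\eta'\,\Pi(d\eta)\le Ce^{-\zeta N}.\tag{S7}$$

*Step 2: bound the transition density.* For an array $y$, set $\hat\mu_k=\{\varepsilon+p_k(a+y_k)\}/2$ and
$$I(\eta'\mid\eta,y)=\sum_{m,k}y_{mk}\log\frac{y_{mk}}{y_kr'_{mk}}+2a\sum_k\Big(\frac{\hat\mu_k}{\mu'_k}-1-\log\frac{\hat\mu_k}{\mu'_k}\Big),$$
where terms with $y_{mk}=0$ vanish. The infimum of $I$ over interior $\eta'$ is zero.

Given $\eta$, Chebyshev's inequality puts $\bar Y_{mk}$ and $\bar\theta_k$ within $o(1)$ of $y^N_{mk}$ and $p_k(a+y^N_k)$, with probability at least $1/2$. Stirling's formula, applied to the densities in updates 2 and 4, then gives
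$$J(\eta'\mid\eta)\ge\exp\{-NI(\eta'\mid\eta,y^N(\eta))-o(N)\}.\tag{S8}$$
This is uniform over $\eta\in\mathcal D$ and over $\eta'$ in compact sets of interior points.

*Step 3: find an uphill move of small cost.* Under $g^2\Pi/\|g\|^2$, the pair $(\eta,y^N(\eta))$ lies in a fixed compact set. Pass to a weak limit, and let $(\eta_0,y_0)$ be a point of its support. We claim that some interior $\eta_1$ satisfies
$$I(\eta_1\mid\eta_0,y_0)<\zeta/3,\qquad\Phi(\eta_1)>\Phi(\eta_0).\tag{S9}$$
This is immediate if $\Phi(\eta_0)=-\infty$. Otherwise $y_0=y(\eta_0)$. Jensen's inequality with missing data $(Y,\Theta)$, as in the EM algorithm (Dempster et al., 1977), gives
$$\Phi(\eta_1)-\Phi(\eta_0)\ge I(\eta_0\mid\eta_0,y_0)-I(\eta_1\mid\eta_0,y_0).$$
If $I(\eta_0\mid\eta_0,y_0)>0$, take $\eta_1$ to be a near minimizer of $I$. If it is zero, use the hypothesis that $\eta_0$ is not a mode. There are points arbitrarily near $\eta_0$ with larger $\Phi$, and by continuity they can be taken interior. At these points $I$ tends to zero. This proves (S9).

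*Step 4: derive a contradiction.* Take small neighborhoods $\mathcal O$ of $(\eta_0,y_0)$ and $\mathcal O'$ of $\eta_1$. Let $\mathcal O_N=\{\eta\in\mathcal D:(\eta,y^N(\eta))\in\mathcal O\}$. By (S4), (S8) and (S9), there is $\gamma>0$ such that, for large $N$,
$$J(\eta'\mid\eta)\ge e^{-\zeta N/2},\qquad\pi(\eta')\ge e^{\gamma N}\Pi(\mathcal O_N)\qquad(\eta\in\mathcal O_N,\ \eta'\in\mathcal O').$$
Integrate the inequality $g(\eta)^2\le2\{g(\eta)-g(\eta')\}^2+2g(\eta')^2$ against $\Pi(d\eta)\,d\eta'$ over $\mathcal O_N\times\mathcal O'$. By (S7),
$$\mathrm{vol}(\mathcal O')\int_{\mathcal O_N}g^2\,d\Pi\le Ce^{-\zeta N/2}+2e^{-\gamma N}\to0.$$
This contradicts the choice of $(\eta_0,y_0)$, and proves the claim about $\lambda_N$.

*Step 5: bound the exit time.* Whatever the exposures, the density of $\mu$ in update 4 is at most $(CN)^K$. By (S3), the posterior density of $(Y,\mu)$ is at least $e^{-CN}$ on $\mathcal D$. So, from any start, the law of $(Y^{(2)},\mu^{(1)})$ has density at most $e^{CN}$ relative to $\Pi$ on $\mathcal D$.

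The kernel killed outside $\mathcal D$ has norm $1-\lambda_N$. The probability of staying in $\mathcal D$ for $t$ further sweeps is therefore at most $e^{CN-\lambda_Nt}$. Each sweep produces a weight below $\varepsilon/3$ with probability at most $K\,\mathbb P\{\mathrm{Ga}(2aN+1,1)>3aN\}\le Ce^{-cN}$. Taking $t=\lceil e^{2\zeta N}\rceil$, with $\zeta<c/2$ arbitrary, finishes the proof. ∎

**Proof of Theorem 2.** At a mode, (S5) gives $T=\sum_ky_k=\sum_k\phi(p_k)$. If $\mu_k\le5\varepsilon$, then $\phi(p_k)\le4a/5+9\varepsilon$. So no mode has $\max_k\mu_k\le5\varepsilon$, and Lemma S2 applies. ∎

### S2.4 Cohorts with one signature

Let $R^*$ have all columns equal to $s$. The model's law for the total does not depend on $R$. Hence
$$\Phi(R,\mu)=\Phi(R^*,\mu)-E_0\,\mathrm{KL}\big\{\mathrm{Multinomial}(|X|,s)\,\big\|\,L_\eta(\cdot\mid|X|)\big\}.\tag{S10}$$
Given the total, the model is a mixture of multinomials with probability vector $R\theta/\sum_k\theta_k$, where $\theta$ has a positive density. For a total of at least two, this mixture determines the first two moments of the probability vector. The divergence term in (S10) therefore vanishes only at $R=R^*$.

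At $R^*$, the law of $(V_k)_k$ given $X$ is proportional to $\prod_k(a)_{V_k}p_k^{V_k}/V_k!$ on the set $\sum_kV_k=|X|$. Define
$$H_{ij}=E\{(a+V_i)(a+V_j)\}\quad(i\ne j),\qquad H_{ii}=E\{(a+V_i)(a+V_i+1)\}.$$
Then $\sum_{i,j}H_{ij}=H$.

**Lemma S3.** *Let $\mu$ be a critical point of $\Phi(R^*,\cdot)$, and let $i\ne j$.*

*(1) If $p_i\ne p_j$, then $H_{ij}=2a^2/\{(1-p_i)(1-p_j)\}$.*

*(2) If $p_i=p_j=p$, then $H_{ii}=(1+1/a)H_{ij}$. Moreover, the curvature in (S5) along $(e_i-e_j)/\sqrt2$ equals $H_{ij}/a-2a/(1-p)^2$.*

*Proof.* (1) The change of variables $V\mapsto V-e_i+e_j$ gives
$$p_jE\{V_i(a+V_j)\}=p_iE\{V_j(a+V_i)\}.$$
Equivalently, $(p_j-p_i)H_{ij}=a\{p_j(a+y_j)-p_i(a+y_i)\}$. Substitute $y_k=\phi(p_k)$ and apply (S6).

(2) Given $X$ and $V_i+V_j$, the variable $V_i$ is beta-binomial with parameters $(a,a)$. Thus $E\{V_i(V_i-1)\}=(1+1/a)E(V_iV_j)$. This gives the first claim, and also
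$$\tfrac12E(V_i-V_j)^2=H_{ij}/a-(a+y_i).$$
Since $E(V_i-V_j\mid X)=0$, the second claim follows from (S5) and (S6). ∎

**Proof of Theorem 3(2).** By Lemma S2, it suffices to exclude a mode $(R,\mu)$ with $\max_k\mu_k\le5\varepsilon$. Suppose that one exists.

We first show that $R=R^*$. Given the total, replacing $R$ by $(1-u)R+uR^*$ amounts to redrawing each mutation's channel from $s$, independently with probability $u$. With probability $u^T$ all channels are redrawn, and redrawing any fixed subset preserves the true multinomial law. By convexity and data processing, the divergence in (S10) shrinks by a factor of at most $1-u^T$. At a mode it must therefore vanish, so $R=R^*$.

Next, let $w_t$ be the coefficient of $z^t$ in $\prod_k(1-p_kz)^{-a}$. Differentiating this product gives $y_k=Q(p_k)$, where
$$Q(p)=a\sum_{l=1}^Tp^l\,w_{T-l}/w_T$$
is a convex function common to all $k$. We also have $\phi''(p)<0$ whenever $2\mu^3<a^2\varepsilon$, which holds for $\mu\le5\varepsilon$ and $\varepsilon\le a/16$. On this range $Q-\phi$ is strictly convex, so the $p_k$ take at most two values. Since $K\ge3$, at most one index has a value shared with no other index.

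Put $\Lambda=(1+5\varepsilon/a)^2$, so that $(1-p_k)^{-2}\le\Lambda$. At a mode, all curvatures are nonpositive. Lemma S3 gives $H_{ij}\le2a^2\Lambda$ for all $i\ne j$, and $H_{ii}\le2a(a+1)\Lambda$ for every index with a shared value.

For the possible remaining index, we use the equal totals. They make $(V_k)_k$ independent of $X$, so (S5) gives $\mathrm{var}(V_i)\le p_i\phi'(p_i)$. By (S6),
$$H_{ii}=\mathrm{var}(V_i)+(a+y_i)+(a+y_i)^2\le(2a+4a^2)\Lambda.$$
Summing over $i$ and $j$ yields $H\le\Lambda\{2aK(aK+1)+2a^2\}$, which contradicts (2). ∎

**Proof of Theorem 3(1).** *Step 1: a collapsed mode.* Since $|X|^2\ge|X|$, we have $H\ge aK(aK+1)+2(aK+1)T$. Condition (1) thus implies $T/K\le a/2$.

Let $\mu^*$ solve $\phi=T/K$. This is the concentration point in Theorem 3 of Zito and Miller (2024). It satisfies $\mu^*<2\varepsilon$, because $\phi=a/2+3\varepsilon$ at $\mu=2\varepsilon$. By symmetry, the gradient in (S5) vanishes at $\eta^*=(R^*,\mu^*\mathbf 1)$.

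At this point, Lemma S3 gives $H=aK(aK+1)H_{12}/a^2$, so $H_{12}\le2a^2$. By the same lemma and symmetry, the Hessian is negative definite on $\mathbf 1^\perp$. Its eigenvalue along $\mathbf 1$ is $-p\phi'(p)<0$. By (S10), there is a closed ball $\mathcal U\subset(0,2\varepsilon)^K$ about $\mu^*\mathbf 1$ such that $\eta^*$ uniquely maximizes $\Phi$ over all $R$ and all $\mu\in\mathcal U$.

*Step 2: a bottleneck.* By (S6), the vector with entries $\hat\mu_k=[\varepsilon+p_k\{a+y_k(\eta)\}]/2$ equals $\mu^*\mathbf 1$ at $\eta^*$. Choose small open neighborhoods $\mathcal R$ of $R^*$ and $\mathcal U_0\subset\mathcal U$ of $\mu^*\mathbf 1$, such that on $\mathcal R\times\mathcal U_0$ this vector stays in the ball of half the radius of $\mathcal U$.

In the stationary chain, a move of $\mu$ out of $\mathcal U_0$ requires one of three events:

- the new weights lie in $\mathcal U\setminus\mathcal U_0$;
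- the old weights lie in $\mathcal U$ and $R\notin\mathcal R$;
- $\eta\in\mathcal R\times\mathcal U_0$ and the new weights lie outside $\mathcal U$.

The first two are bounded by (S4). For the third, the exposures are independent across samples given $\eta$. Chernoff bounds therefore give conditional probability $Ce^{-cN}$, which multiplies $\Pi(\mu\in\mathcal U)$. Hence, for some $\gamma>0$ and all large $N$,
$$\mathbb P_\Pi\big(\mu^{(t-1)}\in\mathcal U_0,\ \mu^{(t)}\notin\mathcal U_0\big)\le Z_N^{-1}e^{N\{\Phi(\eta^*)-3\gamma\}}.\tag{S11}$$

*Step 3: nearby states are trapped.* Let $\nu(Y)$ be the empirical distribution of the $N$ latent tables, and let $\nu^*$ be the law of $V$ at $\eta^*$. The sampler treats the samples symmetrically, so $(\nu(Y^{(t)}),\mu^{(t-1)})$ is a Markov chain.

For $n$ independent draws from a law $q$ on a fixed finite set, each attainable empirical distribution $\nu$ has probability $\exp\{-n\,\mathrm{KL}(\nu\|q)+O(\log(n+1))\}$ (Cover and Thomas, 2006, Theorem 11.1.4). Apply this within each group of identical columns. It gives
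$$\Pi\{\nu(Y)=\nu\mid\eta\}=\exp\{-N\,d(\nu,\eta)+O(\log N)\},$$
where the conditional divergence $d$ is continuous near $(\nu^*,\eta^*)$ and vanishes there.

Now integrate over $R$ near $R^*$ and use (S4). We obtain an open neighborhood $\mathcal W$ of $(\nu^*,\mu^*\mathbf 1)$, with weights in $\mathcal U_0$, on which the stationary density of every attainable $(\nu,\mu)$ is at least $Z_N^{-1}e^{N\{\Phi(\eta^*)-\gamma\}}$.

At any time $t_0\ge2$, the density of the chain is at most $(CN)^K$, by update 4. Comparing with the stationary chain and using (S11),
$$\mathbb P\big(\text{the chain is in }\mathcal W\text{ at }t_0\text{ and }\mu\text{ leaves }\mathcal U_0\text{ in the next }e^{\gamma N}\text{ sweeps}\big)\le(CN)^Ke^{-\gamma N}\to0.$$

*Step 4: the chain reaches $\mathcal W$.* Fix $t$ and a positive matrix $R^{(0)}$. Induction and the law of large numbers show that $(\nu(Y^{(t)}),R^{(t)},\mu^{(t-1)})$ converges in probability to a deterministic limit. This limit is continuous in $R^{(0)}$ and does not involve $\alpha$.

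We compute the limit when $R^{(0)}$ is the prior mean, whose columns are identical. The initial weights all tend to $\varepsilon$. Each sample's labels are then Dirichlet-multinomial and independent of their channels, so the first limiting $\nu$ is $\nu^*$. The limiting signatures are therefore $R^*$.

At $R^*$ and with equal weights, the law of a table given its column does not depend on the common weight. Updates 3 and 1 preserve this law. Thus the limits remain $\nu^*$ and $R^*$, while the common weight follows
$$u_0=\varepsilon,\qquad u_{t+1}=\frac12\Big\{\varepsilon+\frac{(a+T/K)\,u_t}{a+u_t}\Big\}.$$
This increasing concave map has $\mu^*$ as its only positive fixed point. Hence $u_t\to\mu^*$ monotonically, and $u_t<2\varepsilon$ throughout.

Choose $t_0\ge2$ at which the limit lies in $\mathcal W$. By continuity, the same holds for $R^{(0)}$ in a neighborhood $\mathcal N$ of the prior mean, with all earlier limiting weights below $3\varepsilon$. Step 3 now gives the result with $c=\gamma$. None of these choices depends on $\alpha$. ∎

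### S2.5 Posterior probability of collapse

**Proof of Proposition 1.** Take $\varepsilon\le1/2$. In this proof, $c$ and $C$ do not depend on $\varepsilon$. If all weights are at most $5\varepsilon$, then (S3) gives, for $|x|=t\le B$,
$$\sum_{x':|x'|=t}L_\eta(x')\le\frac{(aK)_t}{t!}\Big(\frac{5\varepsilon}a\Big)^t,\qquad\text{so that}\qquad L_\eta(x)\le C\varepsilon^t.\tag{S12}$$

Now consider the set where $\mu_1\in[1,2]$, $\min_mr_{m1}\ge1/(2M)$, and the other weights are at most one. On this set $L_\eta(x)\ge c$ for all $|x|\le B$. By Stirling's formula, its prior mass is at least $(c\varepsilon^a)^N$ for large $N$. Therefore
$$\Pi(\max_k\mu_k\le5\varepsilon)\le\big(C\varepsilon^{T-a+o(1)}\big)^N,$$
which decays exponentially when $\varepsilon$ is small enough. ∎

**Proof of Corollary 1.** Here $H=(20+T)(21+T)$. If $T\le8$, then $H\le812<840$, so (1) holds. If $T\ge9$, then $H\ge870>1.005^2\times842$, so (2) holds.

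For the last claim, let $h_0$ be the entropy of $P_0$, and put $q_T=\binom{T+19}{T}0.005^T$. By (S12) and Gibbs' inequality, the region $\max_k\mu_k\le5\varepsilon$ contributes at most $\{q_Te^{-h_0+o(1)}\}^N$ to the marginal likelihood.

The prior density of a weight is $\exp[-N\{\log(\mu/\varepsilon)+\varepsilon/\mu-1\}+o(N)]$. Integrating near $R^*$ and $\mu=(3,\varepsilon,\dots,\varepsilon)$ shows that the marginal likelihood is at least $\{q'_Te^{-h_0-o(1)}\}^N$, where
$$q'_T=\frac14\Big(\frac34\Big)^T1.001^{-19}\,\frac{e^{1-1/3000}}{3000}>2\times10^{-4}\Big(\frac34\Big)^T.$$
We have $q_4<6\times10^{-6}<q'_4$, and $q_{T+1}/q_T<3/4$. Hence $q_T<q'_T$ for all $T\ge4$, which proves the claim. ∎
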